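# Sorting Approximates the Hyperbolic $p$-Wasserstein Distance ($p\ge2$) up to a Constant Factor and an Additive $O(p+\log d)$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hierarchical data are often embedded in the hyperbolic space $\mathbb H^d$, where distributions are compared through fast surrogates of the Wasserstein distance $W_p$. For $p\ge2$, neither space-filling curve distances nor averaged sliced distances stay within a fixed factor and a fixed additive error of $W_p$ as the supports grow. We construct two sorting-based surrogates that do. The first sorts both distributions by signed distance to a hyperplane and charges only the matched pairs that cross it. This gives an isometry-invariant formula $\mathcal{CW}_p$ with $\mathcal{CW}_p\le W_p\le 9\,\mathcal{CW}_p+O(p+\log d)$ for all $p,d\ge2$ and all distributions with finite $p$th moments. The second, built on a random Morton grid, is a metric on distributions with bounded support. It dominates a constant multiple of $W_p$, is $O(W_p+p+\log d)$ in expectation, and is computed exactly in time nearly linear in the length of the Morton codes. Both results rest on a closed formula that gives $W_p$ on every finite tree within a factor of 6, for every $p>1$.**

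***Index Terms*—Crofton formula, hyperbolic space, Morton curve, optimal transport, tree metric, Wasserstein distance.**

## I. Introduction

Hyperbolic spaces are a standard home for hierarchical data, because their volume grows exponentially, like that of a tree [2]. Deep hierarchies occupy large balls. A method for comparing embedded distributions should therefore remain accurate as the radius grows.

The Wasserstein distance is the natural benchmark, but it is expensive to compute. Two families of surrogates replace it by sorting. The hyperbolic sliced Wasserstein distances of Bonet et al. [3] average 1-D transport costs. The space-filling curve Wasserstein (SFW) distance of Li, Meng, Xu, and Zhu [1], related to the Hilbert distance of [4], matches two distributions in their order along a curve. Li et al. prove that SFW is a metric that dominates $W_p$, and observe in experiments with $p=2$ that it follows $W_p$ closely. They give no reverse inequality, and they list the loss of isometry invariance as a limitation. Their work raises a basic question: *can sorting provably approximate the hyperbolic Wasserstein distance, uniformly in the radius?*

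For $p=1$, there is a known route to such guarantees. On a tree, $W_1$ has a closed form [5], and hyperbolic space is approximated at large scales by random trees [6], [7]. For $p>1$, the first step is missing. Le et al. [8] record that no closed form is known on trees, although lines and ultrametrics have one [9], [10]. The difficulty is that $W_p$ no longer depends only on $\mu-\nu$: mass common to both measures can relay a long move through many short ones. Spanners and minimum-cost flow give subquadratic approximation algorithms in spaces with fast nearest neighbor search [11], but they supply neither a formula nor a metric.

In this study, we answer the question for every $p\ge2$.

1. On every finite tree, an explicit formula gives $W_p$ within a factor of 6 (Theorem 1).
2. In $\mathbb H^d$, an isometry-invariant sorting formula gives $W_p$ within a factor of 9 and an additive $O(p+\log d)$, for all measures with finite $p$th moments (Theorem 2). This is our main result. In Euclidean space the same formula is the sliced Wasserstein distance, for which no such bound holds.
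3. No choice of curve, and indeed no notion of quantile function, gives the SFW distance such a guarantee (Theorem 3).
4. A different use of the Morton curve gives a metric on boundedly supported measures that has such a guarantee in expectation, with a larger absolute factor (Theorems 4 and 5).

Constants are not optimized, and we report no experiments. All proofs are in the Supplementary Material that follows the conclusion.

## II. Background

Throughout, $d\ge2$, $m=d-1$, and $p\ge 2$ unless stated otherwise. Logarithms are natural. The letter $C$ denotes absolute constants, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

### A. Wasserstein Distance

We write $\mathcal P_p$ for the probability measures with finite $p$th moment and $\mathcal P_\infty$ for those with bounded support. The quantity $W_p^p(\mu,\nu)$ is the least expected $p$th power of the distance over couplings of $\mu$ and $\nu$. On the line it equals $\int_0^1|F-G|^p$, where $F,G$ are the quantile functions.

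We use the following dyadic bound [12, Proposition 1]. Suppose that a set of diameter at most $r$ has nested finite partitions $\mathcal Q_j$ into cells of diameter at most $r2^{-j}$. Then two measures $\mu,\nu$ of equal mass on it have optimal $p$th-power transport cost at most
$$\sum_{j\ge1}(r2^{1-j})^p\sum_{A\in\mathcal Q_j}|\mu(A)-\nu(A)|.\tag{1}$$

### B. Hyperbolic Spaces

We work in the upper half-space model $\mathbb H^d=\{(x',x_d):x'\in\mathbb R^m,\ x_d>0\}$, which is isometric to the Lorentz and Poincaré models. Its distance satisfies
$$2\sinh\frac{d_{\mathbb H}(x,y)}2=\frac{|x-y|}{\sqrt{x_dy_d}}.\tag{2}$$

### C. Hyperplanes and the Crofton Formula

Apart from a null set, hyperplanes are hemispheres $P=P(z,r)$ with center $z\in\mathbb R^m$ and radius $r>0$. The signed distance $s_P$ to $P$ and the isometry-invariant measure $\lambda$ on hyperplanes [13] are given by
$$\sinh s_P(x)=\frac{r^2-|x'-z|^2-x_d^2}{2rx_d},\qquad \mathrm d\lambda=\frac{\mathrm dz\,\mathrm dr}{\omega_mr^{m+1}},\tag{3}$$
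where $\omega_m$ is the volume of the unit ball of $\mathbb R^m$.

If $P$ meets the vertical axis at height $a$ and $w=z/r$, then $\mathrm d\lambda=(\mathrm dw/\omega_m)(\mathrm da/a)$. By invariance, the hyperplanes crossing any geodesic therefore cross it uniformly in arc length. Independently, the component of the unit normal orthogonal to the geodesic is uniform in the unit ball. In particular,
$$\lambda\{P:P\text{ separates }x\text{ and }y\}=d_{\mathbb H}(x,y).\tag{4}$$

## III. Proposed Method

### A. A Closed Formula on Trees

Let $T$ be a finite rooted tree with positive edge lengths, regarded as a union of segments with path metric $d_T$. For a point $w\in T$, let $T_w$ be the set of points whose path to the root contains $w$, and let $T_w^h=\{x\in T_w:d_T(x,w)>h\}$. At least $\mu(T_w^h)-\nu(T_w)$ units of mass must leave $T_w$ from depth greater than $h$. We add up these obstructions:
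$$\Delta_T(h)=\int_T\Big[\big(\mu(T_w^h)-\nu(T_w)\big)_++\big(\nu(T_w^h)-\mu(T_w)\big)_+\Big]\mathrm dw,$$
$$\mathcal F_p^p(\mu,\nu)=p(p-1)\int_0^\infty h^{p-2}\Delta_T(h)\,\mathrm dh.\tag{5}$$
We write $W_{p,T}$ for the Wasserstein distance on $T$.

**Theorem 1:** For $p>1$ and all probability measures $\mu,\nu$ on the vertices of $T$,
$$\mathcal F_p^p(\mu,\nu)\le W_{p,T}^p(\mu,\nu)\le\tfrac12\,6^p\,\mathcal F_p^p(\mu,\nu).$$

On a path rooted at an endpoint, (5) is the classical identity expressing $W_p^p$ through distribution functions [9]. Theorem 1 shows that arbitrary branching costs only a constant factor.

### B. Hyperbolic Crossing Wasserstein Discrepancy

In hyperbolic space, half-spaces take the place of subtrees.

**Definition 1:** For $\mu,\nu\in\mathcal P_p(\mathbb H^d)$ and a hyperplane $P$, let $F_P,G_P$ be the quantile functions of $s_P$ under $\mu,\nu$. Set
$$c(P)=\frac p2\int_0^1\big(|F_P(u)|^{p-1}+|G_P(u)|^{p-1}\big)\mathbf 1\{F_P(u)G_P(u)<0\}\,\mathrm du.$$
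The *crossing Wasserstein discrepancy* is $\mathcal{CW}_p(\mu,\nu)=\big(\int c\,\mathrm d\lambda\big)^{1/p}$.

For $p=2$, the value $c(P)$ is the total 1-D length of those pairs in the sorted matching that cross $P$, weighted by mass.

**Theorem 2:** For all $p\ge2$, $d\ge2$, and $\mu,\nu\in\mathcal P_p(\mathbb H^d)$,
$$\mathcal{CW}_p(\mu,\nu)\le W_p(\mu,\nu)\le9\,\mathcal{CW}_p(\mu,\nu)+C(p+\log d).\tag{6}$$
Moreover, $\mathcal{CW}_p$ is symmetric, is invariant under isometries, and vanishes only when $\mu=\nu$. For fixed $p$, the additive term in (6) cannot be replaced by $o(\log d)$, even if the factor 9 is increased.

We do not claim a triangle inequality for $\mathcal{CW}_p$. A metric variant is given in Section IV.

*Remark 1:* Curvature is essential. In $\mathbb R^d$, integrating $c(P)$ over parallel hyperplanes gives $\int_0^1|F-G|^p$, so Definition 1 yields a multiple of the sliced distance $\mathrm{SW}_p$. By dilation, a bound like (6) would give $W_p\lesssim\mathrm{SW}_p$, which is false [14].

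*Remark 2:* By Bonk and Schramm [15], every Gromov hyperbolic geodesic space $X$ with bounded growth at some scale admits a map $\psi$ to some $\mathbb H^d$ with $|d_{\mathbb H}(\psi x,\psi y)-\kappa d_X(x,y)|$ bounded, for some $\kappa>0$. This covers complete simply connected manifolds of pinched negative curvature. For separable $X$, we may take $\psi$ constant on the cells of a countable Borel partition. Then $\kappa^{-1}\mathcal{CW}_p(\psi_\#\mu,\psi_\#\nu)$ satisfies (6) on $X$, up to further additive constants depending on $X$.

*Comparison With Existing Methods:* The SFW distance has the form $\|d_{\mathbb H}(Q_\mu,Q_\nu)\|_p$, where $Q_\mu$ is a random variable with law $\mu$. This form already rules out a guarantee like (6).

**Theorem 3:** Assign to each $\mu\in\mathcal P_\infty(\mathbb H^d)$ a random variable $Q_\mu$ with law $\mu$, all on one probability space. For every integer $R\ge1$, there are two-atom measures $\mu,\nu$ in a ball of radius $R$ with
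$$W_p(\mu,\nu)\le1,\qquad\|d_{\mathbb H}(Q_\mu,Q_\nu)\|_p\ge\tfrac13R^{1-1/p}.$$

This covers random curves and curves that depend on the measure. It is a large-scale analogue of a Euclidean obstruction of Li and Anantharam [16].

Averaged sliced distances fail for a known reason. On Dirac masses, any distance $(\int W_p^p(f_{\theta\#}\mu,f_{\theta\#}\nu)\,\mathrm d\theta)^{1/p}$ with fixed real projections $f_\theta$ is an $L^p$ distance. A bound like (6) would embed $\mathbb H^2$ quasi-isometrically in $L^p$, and hence all binary trees with bounded distortion. This contradicts Bourgain's theorem [17].

### C. Numerical Implementation

The measure $\lambda$ is infinite, so we sample hyperplanes through the data.

**Algorithm 1** (one sample of $\mathcal{CW}_p^p$)

1. Draw $x\sim\mu$ and $y\sim\nu$ independently. If $x=y$, return $Y=0$.
2. Draw $P$ from $\lambda$, normalized on the hyperplanes separating $x,y$, as in Section II-C.
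3. Sort the atoms by $s_P$ and compute $c(P)$. For a side $H$ of $P$, set $q(P)=\mu(H)\nu(H^c)+\mu(H^c)\nu(H)$.
4. Return $Y=d_{\mathbb H}(x,y)\,c(P)/q(P)$.

**Proposition 1:** Let $\mu,\nu$ have at most $n$ atoms each, in a set of diameter $D$. One sample takes $O(n(d+\log n))$ arithmetic operations. With probability at least $3/4$, the mean of $\lceil2pD^p/\varepsilon^2\rceil$ samples is within $\varepsilon\max\{1,\mathcal{CW}_p^p\}$ of $\mathcal{CW}_p^p$.

The number of projections depends on neither $n$ nor $d$.

## IV. Variants Based on the Morton Curve

### A. A Metric Variant

We use the randomly shifted grids of [18] with a hyperbolic quadtree similar to that of [19]. Draw $u$ uniformly from $[0,1)$ and put $t_k=2^{-k-u}$ for $k\in\mathbb Z$. Take nested cubical grids in $\mathbb R^m$, where level $k$ has side $t_k/\sqrt d$. Level 0 is shifted uniformly, finer levels are obtained by bisection, and each coarser level is chosen uniformly among the $2^m$ possibilities. Almost surely, every bounded set lies in a single cube. Each cube is an interval of the Morton order.

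A *tile* of level $k$ is a set $Q\times(t_k/2,t_k]$, where $Q$ is a cube of level $k$. Inclusion of cubes makes the tiles the vertices of a tree $T$ with unit edges, rooted at infinity. Extend the level linearly along edges to a function $\ell$. Let $\bar\mu$ be the measure on $T$ that records the tile masses of $\mu$. Let $\mathcal Q_j$ be the partition of $\mathbb H^d$ obtained by bisecting all $d$ sides of every tile $j$ times.

A *slab* of thickness $h\in\{1,2,4,\dots\}$ is a connected component $B$ of $\ell^{-1}((a,a+h))$, where $a\in h\mathbb Z$. Its projection $f_B(x)\in[0,h]$ is the length of the part of the upward ray from $x$ that lies in $B$.

**Definition 2:** For $\mu,\nu\in\mathcal P_\infty(\mathbb H^d)$, set
$$\mathcal M^p=\sup_{\mathcal A}\sum_{B\in\mathcal A}W_p^p(f_{B\#}\bar\mu,f_{B\#}\bar\nu),\qquad \mathcal E^p=\sum_{j\ge1}2^{-jp}\sum_{A\in\mathcal Q_j}|\mu(A)-\nu(A)|,$$
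where $\mathcal A$ ranges over finite families of disjoint slabs. The *Morton Wasserstein distance* is $\mathcal{MW}_p=(\mathcal M^p+\mathcal E^p)^{1/p}$.

The supremum lets each part of the tree choose its own scale. This is how the distance avoids the obstruction to averaged slicing.

**Theorem 4:** Let $p\ge2$. For almost every grid, $\mathcal{MW}_p$ is a metric on $\mathcal P_\infty(\mathbb H^d)$ and $W_p\le C\,\mathcal{MW}_p$. For each pair $\mu,\nu$, with the norm taken over the grid,
$$\|\mathcal{MW}_p\|_p\le C\Big(W_p+(p+\log d)\min\{1,d\,W_p\}^{1/p}\Big).$$
If distinct points of $\operatorname{supp}\mu\cup\operatorname{supp}\nu$ are at least 1 apart, then $\|\mathcal{MW}_p\|_p\le C(p+\log d)W_p$.

### B. Computation and Statistical Property

Let $\mu,\nu$ have at most $n$ atoms each. Let $k\ge2$ be such that $\mathcal Q_k$ separates distinct atoms and the occupied tiles have a common ancestor at most $k$ levels above each of them. This plays the role of the order of the discrete curve in [1].

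**Theorem 5:** Let $p\ge2$.

1. The value $\mathcal{MW}_p(\mu,\nu)$ can be computed exactly in $O(nk(d+\log k))$ arithmetic operations. If the atoms have diameter $D$ and minimum separation $\eta$, then $k=O(D+\log(nd)+\log(2+1/\eta))$ suffices with probability at least $1-1/n$.
2. Fix the grid, $p$, $d\ne2p$, and $\mu\in\mathcal P_\infty(\mathbb H^d)$. The empirical measure $\mu_n$ of $n$ independent samples satisfies $\mathbb E\,\mathcal{MW}_p(\mu_n,\mu)=O(n^{-1/(2p)}+n^{-1/d})$.

This is the usual rate for $W_p$. The bound for SFW in [1] has $n^{-1/(2d)}$, at best, in place of $n^{-1/d}$.

The multiplicative factor can be removed if a closed formula is not required.

**Proposition 2:** Fix an integer $p\ge2$, and let $\mu,\nu$ be uniform on $n$ atoms each. In time $O(ndk)+(nk^2)^{1+o(1)}$, one can compute with high probability the number $\widehat W=(\log2)W_{p,T}(\bar\mu,\bar\nu)$. It satisfies $\mathbb E|\widehat W-W_p(\mu,\nu)|\le C(p+\log d)$.

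## V. Conclusion

For $p\ge2$, sorting determines the hyperbolic Wasserstein distance up to an absolute factor and an additive $O(p+\log d)$, uniformly in the radius. One construction is isometry invariant, and the other is an exactly computable random metric. No quantile coupling has this accuracy.

Some limitations remain. The additive constants are large, and the constant-factor comparisons are informative only above the additive error. The optimal factors in Theorems 1 and 2 are unknown. Measures of unequal mass, which [1] also raises, are not treated.

## Supplementary Material

### A. Proof of Theorem 1

*Lower bound.* For any coupling $\pi$,
$$(\mu(T_w^h)-\nu(T_w))_+\le\pi\{(x,y):x\in T_w^h,\ y\notin T_w\}.$$
Let $a,b$ be the distances from $x,y$ to their lowest common ancestor. The set of $w$ for which this event holds has length $(a-h)_+$. Also,
$$p(p-1)\int_0^\infty h^{p-2}(a-h)_+\,\mathrm dh=a^p.\tag{7}$$
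Adding the symmetric term gives $\mathcal F_p^p\le\int(a^p+b^p)\,\mathrm d\pi\le\int d_T^p\,\mathrm d\pi$.

*Upper bound.* By continuity and homogeneity in the masses, we may let $\mu$ and $\nu$ consist of equally many red and blue particles of unit mass. Suppose one color has a surplus of $\phi$ particles in $T_w$. Let $N(w)$ be the sum of $d_T(x,w)^{p-1}$ over the $\phi$ particles of that color in $T_w$ nearest to $w$. The integrand of $\Delta_T(h)$ counts how many of these are farther than $h$ from $w$. Hence
$$\mathcal F_p^p=p\int_TN(w)\,\mathrm dw.$$

We process the vertices from the leaves to the root. Each particle is free or paired, and is initially free. At a vertex $v$, perform two steps among the particles of $T_v$.

1. While there are free particles of both colors, pair two of opposite colors. Call $v$ the *anchor* of the pair, and give each member $x$ the *charge* $D(x)=d_T(x,v)$.
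2. While there are a free $x$ and a paired $z$ of the same color with $d_T(x,v)>2d_T(z,v)$, let $x$ replace $z$ in its pair. Keep the anchor, free $z$, and set $D(x)=d_T(x,v)$.

Step 2 terminates because it strictly decreases the sum of the distances from free particles to $v$. After the root is processed, every particle is paired.

We claim that a paired particle $x$ with anchor $a$ is at least as far from the root as $a$ is, and that $d_T(x,a)\le\frac32D(x)$. Both statements hold when a pair is formed. In Step 2, the anchor lies in $T_v$, so the claim for $z$ gives
$$d_T(a,v)\le d_T(z,v)<\tfrac12d_T(x,v).$$
Both statements follow for $x$. Consequently, the final matching costs at most
$$(3/2)^p\,2^{p-1}\sum_xD(x)^p.\tag{8}$$

Now let $w$ lie inside the edge above a processed vertex $v$. The free particles in $T_w$ have the surplus color, and their number equals the surplus. Each free $x$ and paired $z$ of this color satisfy $d_T(x,w)\le2d_T(z,w)$, because the inequality holds at $v$ and both distances have grown equally. Match the free particles that do not occur in $N(w)$ with the paired particles that do. This gives
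$$\sum_{x\in T_w\text{ free}}d_T(x,w)^{p-1}\le2^{p-1}N(w).$$

Give each free particle the potential $d_T(x,w)^p$, where $w$ is the current point of the upward sweep in its branch. Particles start with potential zero. The total increase along edges is at most $2^{p-1}\mathcal F_p^p$. Every assignment of a charge $D$, in either step, lowers the total potential by at least $(1-2^{-p})D^p\ge D^p/2$. Thus the final charges satisfy $\sum_xD(x)^p\le2^p\mathcal F_p^p$. Substituting into (8) finishes the proof. ∎

### B. Proof of Theorem 2

The idea is to lift both measures to a tree whose vertices are futures of Brownian paths. A Gaussian density is a mixture of uniform densities on balls, and this will let us control that tree by hemispheres.

*1) Half-Space Form and Lower Bound:* For an open side $H$ of $P$, let $H^h$ be the set of its points at distance greater than $h$ from $P$. Define
$$\Delta(h)=\int\sum_{H\text{ side of }P}\Big[(\mu(H^h)-\nu(H))_++(\nu(H^h)-\mu(H))_+\Big]\mathrm d\lambda(P).$$
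Almost every $P$ carries no mass. For $H=\{s_P>0\}$, the first term is the length of $\{u:F_P(u)>h,\ G_P(u)<0\}$. The other three terms are analogous. Therefore
$$\mathcal{CW}_p^p=\tfrac12p(p-1)\int_0^\infty h^{p-2}\Delta(h)\,\mathrm dh.\tag{9}$$

If $x\in H^h$ and $y\notin H$, then $P$ meets the segment $[x,y]$ at distance greater than $h$ from $x$. By (4), every coupling $\pi$ satisfies
$$\Delta(h)\le2\int(d_{\mathbb H}(x,y)-h)_+\,\mathrm d\pi.$$
With (7), this proves $\mathcal{CW}_p\le W_p$. It also gives $\Delta(0)\le2W_p$.

Symmetry and invariance follow from the definition. If $\mathcal{CW}_p=0$, monotone convergence gives $\Delta(0)=0$, so $\mu$ and $\nu$ agree on almost every half-space. These are Euclidean half-spaces in the Klein model, and the Cramér–Wold theorem gives $\mu=\nu$.

*2) Lifting to a Tree:* Let $\xi$ be a standard exponential variable, and let $\mathsf B$ be an independent standard Brownian motion in $\mathbb R^m$. Give a point $x$ the birth time and trajectory
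$$\beta=\log x_d-\tfrac12\log(2\xi),\qquad Z_t=x'+\mathsf B(e^{2t}),\quad t\in\mathbb R.$$
Let $\varphi_t$ be the centered Gaussian density with covariance $e^{2t}I$. For $a\ge0$, the law of $Z_t$ restricted to the event $\{\beta\le t-a\}$ has density
$$A_t^a(x,z)=\exp\big(-\tfrac12x_d^2e^{2a-2t}\big)\,\varphi_t(z-x').$$
Write $A_t^a\mu=\int A_t^a(x,\cdot)\,\mathrm d\mu(x)$, and put
$$\vartheta_t(a)=\int_{\mathbb R^m}\big[(A_t^a\mu-A_t^0\nu)_++(A_t^a\nu-A_t^0\mu)_+\big]\mathrm dz,\qquad\Theta(a)=\int_{\mathbb R}\vartheta_t(a)\,\mathrm dt.$$
The function $\Theta$ is nonincreasing.

**Lemma 1:** We have
$$\big(W_p-C(p+\log d)\big)_+^p\le\tfrac12\,7^p\,p(p-1)\int_0^\infty h^{p-2}\,\Theta((h-1)_+)\,\mathrm dh.$$

*Proof:* Fix $\theta\in[0,1)$ and an integer $N\ge4$. Let $t^*=\theta+N$ and $\Lambda=\{\theta-N,\theta-N+1,\dots,t^*\}$. Choose a ball $S\subset\mathbb R^m$ that contains all $Z_t$, $t\in\Lambda$, with probability at least $1-1/N$, both for $x\sim\mu$ and for $x\sim\nu$. Partition $S$ into finitely many Borel cells of diameter at most $e^{-N}$, and add $S^c$ as one more cell. Write $[z]$ for the cell of $z$.

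Let $T$ be the finite tree of words of cells $(q_t,q_{t+1},\dots,q_{t^*})$, $t\in\Lambda$. The parent of a word is obtained by deleting its first letter. The root is the empty word, and edges have length 1. Let $b$ be the least element of $\Lambda$ with $b\ge\beta$, or $t^*+1$ if there is none. Set
$$V=([Z_b],\dots,[Z_{t^*}]).$$
Let $\tilde\mu,\tilde\nu$ be the laws of $V$ when $x\sim\mu$ and $x\sim\nu$.

Take $w$ inside the edge above a word starting at time $t$. Then $V\in T_w$ exactly when $\beta\le t$ and $([Z_t],\dots,[Z_{t^*}])$ equals that word. If $V\in T_w^h$, then also $\beta\le t-(h-1)_+$. Given $x$, $\beta$, and $Z_t$, the law of this future word depends only on $Z_t$. Applying a Markov kernel cannot increase the mass of the positive part of a signed measure. Summing over the edges therefore gives
$$\Delta_T(h)\le\sum_{t\in\theta+\mathbb Z}\vartheta_t((h-1)_+).\tag{10}$$

Couple $\tilde\mu,\tilde\nu$ optimally. Using conditional laws, extend this to a coupling of the data $(x,\beta,Z)$ and $(y,\hat\beta,\hat Z)$, with $x\sim\mu$ and $y\sim\nu$. Fix $o\in\mathbb H^d$. Call the outcome *good* if $d_{\mathbb H}(x,o)\le N/4$, $|\beta|\le N/2$, and $Z_t\in S$ for all $t\in\Lambda$, and if the same holds for the second triple. The probability of this event tends to 1 as $N\to\infty$.

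Consider a good outcome. Then $\beta\le b<\beta+1$. If the lowest common ancestor of $V,\hat V$ is the root, then $d_T(V,\hat V)\ge N/2\ge d_{\mathbb H}(x,y)$. Otherwise this ancestor starts at a time $t\in\Lambda$, and
$$d_T(V,\hat V)=(t-b)+(t-\hat b),\qquad d_{\mathbb H}\big((Z_t,e^t),(\hat Z_t,e^t)\big)\le1.$$
Put $g_t=e^{-t}\mathsf B(e^{2t})$ and $M=\sum_{j\ge0}e^{-j/12}(1+|g_{b+j}|)\ge1$. Pass through the point $(x',e^t)$ and use (2) to get
$$d_{\mathbb H}\big(x,(Z_t,e^t)\big)\le|t-\log x_d|+2\log(1+|g_t|)\le\tfrac76(t-b)+U,$$
where $U=1+\frac12|\log(2\xi)|+2\log M$.

Each $g_t$ is a standard Gaussian vector and $b$ is independent of $\mathsf B$, so $\mathbb EM\le13(1+\sqrt m)$. Markov's inequality gives $\mathbb P(\log M>\log\mathbb EM+s)\le e^{-s}$. The variable $|\log(2\xi)|$ also has an exponential tail. Hence $\|U\|_p\le C(p+\log d)$, and the same holds for the corresponding variable $\hat U$.

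In both cases, a good outcome satisfies $d_{\mathbb H}(x,y)\le\frac76d_T(V,\hat V)+U+\hat U+1$. The other outcomes contribute $o(1)$ to $\|d_{\mathbb H}(x,y)\|_p$, because the marginals are fixed and have finite $p$th moments. Thus
$$W_p(\mu,\nu)\le\tfrac76W_{p,T}(\tilde\mu,\tilde\nu)+C(p+\log d)+o(1).$$
Apply Theorem 1 and (10), whose right side does not depend on $N$, and let $N\to\infty$. This proves the stated inequality with $\sum_{t\in\theta+\mathbb Z}\vartheta_t$ in place of $\Theta$. Average over $\theta$. ∎

*3) Comparing Gaussians With Half-Spaces:* The law of $\beta$ was chosen to make (11) below exact.

**Lemma 2:** We have $\Theta(0)\le\Delta(0)$, and $\Theta(a)\le\Delta(h)+6\sqrt d\,e^{h-a}$ for all $a,h\ge0$.

*Proof:* Define
$$k_t(r)=(2\pi)^{-m/2}e^{-(m+2)t}\,r\exp(-\tfrac12r^2e^{-2t}),\qquad K_t^h(x,z)=\int_0^\infty\mathbf 1\{s_{P(z,r)}(x)>h\}\,k_t(r)\,\mathrm dr.$$
The substitution $s=re^{-t}$ gives $\int_{\mathbb R}k_t(r)\,\mathrm dt=1/(\omega_mr^{m+1})$, which is the density of $\lambda$. Moving the positive part inside the integral over $r$ yields
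$$\iint\big[(K_t^h\mu-K_t^0\nu)_++(K_t^h\nu-K_t^0\mu)_+\big]\mathrm dz\,\mathrm dt\le\Delta(h).$$

Let $r_0^2=|x'-z|^2+x_d^2$. By (3), $s_P(x)>0$ exactly when $r>r_0$. Therefore
$$K_t^0(x,z)=(2\pi)^{-m/2}e^{-mt}\exp(-\tfrac12r_0^2e^{-2t})=A_t^0(x,z).\tag{11}$$
This proves the first assertion.

If $r>r_0+x_de^h$, then $\sinh s_P(x)\ge(r-r_0)/(2x_d)>\sinh h$. Write $\epsilon=x_de^{-t}$, $\tau=r_0e^{-t}$, and $\zeta=\epsilon e^h$. Integrating over these $r$ gives
$$K_t^h\ge A_t^0e^{-\tau\zeta-\zeta^2/2}\ge A_t^a\big(1-(\tau+1)\zeta\big).$$
The last inequality uses $A_t^0\ge A_t^a$, and is trivial when $\zeta>1$. Hence $(A_t^a-K_t^h)_+\le(\tau+1)\zeta A_t^a$.

We have $\int\tau\,\varphi_t(z-x')\,\mathrm dz\le\sqrt m+\epsilon$ and $|\mathrm dt|=\mathrm d\epsilon/\epsilon$. For every $x$, it follows that
$$\iint(A_t^a-K_t^h)_+\,\mathrm dz\,\mathrm dt\le e^h\int_0^\infty(\sqrt m+1+\epsilon)e^{-\epsilon^2e^{2a}/2}\,\mathrm d\epsilon\le3\sqrt d\,e^{h-a}.$$
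Finally, (11) gives
$$(A_t^a\mu-A_t^0\nu)_+\le(A_t^a\mu-K_t^h\mu)_++(K_t^h\mu-K_t^0\nu)_+.$$
Add the symmetric inequality and integrate. ∎

*4) Upper Bound:* Put $h_0=16\log(6e\sqrt d)$. For $h\le h_0$, use $\Theta((h-1)_+)\le\Delta(0)\le2W_p$. For $h>h_0$, Lemma 2 gives $\Theta(h-1)\le\Delta(7h/8)+e^{-h/16}$. By (9),
$$p(p-1)\int_0^\infty h^{p-2}\Theta((h-1)_+)\,\mathrm dh\le2ph_0^{p-1}W_p+2(8/7)^{p-1}\mathcal{CW}_p^p+(16p)^p.$$
Insert this into Lemma 1 and take $p$th roots. Since $7p^{1/p}\le11$,
$$W_p\le8\,\mathcal{CW}_p+C(p+\log d)+11\,h_0^{1-1/p}W_p^{1/p}.$$
If $W_p\le99^2h_0$, then (6) is immediate. Otherwise, as $p\ge2$, the last term is at most $11W_p(h_0/W_p)^{1/2}\le W_p/9$. Moving it to the left proves (6).

*5) Necessity of $\log d$:* Take Dirac masses at distance $\rho$. Suppose a hyperplane crosses their segment at distance $t$ from an endpoint, with orthogonal normal component $w$. By (3), that endpoint satisfies $\sinh|s_P|=\sqrt{1-|w|^2}\sinh t$. We have $|s_P|\le\rho$ and $\mathbb E(1-|w|^2)=2/(d+1)$. Hence
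$$\mathcal{CW}_p^p\le p\rho^{p-1}\sqrt{2/d}\,\sinh\rho.$$
For $\rho=\frac14\log d$, this tends to zero as $d\to\infty$, while $W_p=\frac14\log d$. ∎

### C. Proof of Theorem 3

Take three geodesic segments of length $R$ from a common center, at mutual angles $2\pi/3$, with tips $a_1,a_2,a_3$. Each tip is at distance at least $R$ from the other two segments. Place labeled atoms of mass $1/2$ at $a_1,a_2$. In unit steps along the segments, move the first atom to $a_3$, then the second to $a_1$, and then the first to $a_2$.

This produces measures $\mu_0,\dots,\mu_{6R}$ with consecutive $W_p$ distances at most 1. Also $\mu_{6R}=\mu_0$, with the labels exchanged. Almost surely, the label of the atom selected by $Q_{\mu_i}$ must therefore change at some step. One step has change probability at least $1/(6R)$. A change of label moves the selected point by at least $R$. That step gives a norm of at least $R(6R)^{-1/p}\ge R^{1-1/p}/3$. ∎

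### D. Proof of Proposition 1

The probability that a fixed $P$ separates $x,y$ is $q(P)$. The set $\{F_PG_P<0\}$ has length $|\mu(H)-\nu(H)|\le q(P)$, and $|F_P|+|G_P|\le D$ on it. Thus $c(P)\le\frac p2D^{p-1}q(P)$.

By (4) and Fubini's theorem, $\mathbb EY=\mathcal{CW}_p^p$. Since $0\le Y\le\frac p2D^p$, we have $\operatorname{Var}Y\le\frac p2D^p\,\mathcal{CW}_p^p$. Chebyshev's inequality gives the error bound. Each sample needs at most $2n$ signed distances and two sorts. ∎

### E. Proof of Theorem 4

From now on, $T$ is the tile tree. Theorem 1 applies to the finite subtree spanned by the occupied tiles, and the integrand of $\Delta_T$ vanishes outside it.

**Lemma 3:** We have $\mathcal M\le W_{p,T}(\bar\mu,\bar\nu)\le C\mathcal M$.

*Proof:* We drop the bars. For disjoint slabs, $\sum_B|f_B(x)-f_B(y)|\le d_T(x,y)$. Projecting an optimal coupling proves the first inequality.

For a slab $B$ of thickness $h=h_B$, define
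$$\delta(B)=\big(\mu\{f_B=h\}-\nu\{f_B>0\}\big)_++\big(\nu\{f_B=h\}-\mu\{f_B>0\}\big)_+,$$
$$\Phi(B)=\int_B|\mu(T_w)-\nu(T_w)|\,\mathrm dw.$$
At most one term of $\delta(B)$ is positive. In the projection, mass $\delta(B)$ must travel the full distance $h$. The net flow across each level of $B$ is also at least $\delta(B)$ in absolute value. Thus
$$h^p\delta(B)\le W_p^p(f_{B\#}\mu,f_{B\#}\nu),\qquad h\,\delta(B)\le\Phi(B).\tag{12}$$
If $\delta(B)>0$, then $B$ meets the spanned subtree and $h$ is at most its diameter. So $\Sigma=\sum_Bh_B^p\delta(B)$ is a finite sum.

*Step 1: $\mathcal F_p^p\le p\,4^{p-1}\Sigma$.* Fix a thickness $h$ and $s\ge2h$. For $w\in T$, let $a$ be the least multiple of $h$ with $a\ge\ell(w)$, and consider the slabs in $T_w$ over $(a,a+h)$. Their sets $\{f_B=h\}$ cover $T_w^s$. Their sets $\{f_B>0\}$ are disjoint subsets of $T_w$. Hence the integrand of $\Delta_T(s)$ is at most the sum of their values $\delta(B)$.

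Each slab is used by a set of points $w$ of length $h$, so
$$\Delta_T(s)\le h\sum_{h_B=h}\delta(B).$$
For $h=1$, the right side equals $\Delta_T(0)$, so the bound holds for all $s\ge0$. In (5), use $h=1$ for $s<4$, and use each $h\ge2$ for $2h\le s<4h$.

*Step 2: Efficient slabs carry much of $\Sigma$.* Let $\varepsilon=4^{-p}/2$. Call $B$ *efficient* if $\delta(B)>0$ and $h_B\delta(B)\ge\varepsilon\Phi(B)$. Let $\Sigma_*$ be the part of $\Sigma$ that comes from efficient slabs.

Slabs of thickness 1 are open edges, and they are efficient whenever $\delta>0$. A slab of thickness 2 has $\delta$ at most that of its top edge. These two thicknesses contribute at most $(1+2^p)\Sigma_*\le4^p\Sigma_*$.

Now let $B$ have thickness $4q\ge4$ and $\delta(B)>0$. By symmetry, assume that the first term of $\delta(B)$ is the positive one. Divide its level interval into quarters at $a_0<\dots<a_4$. Let $L_i$ be the family of slabs in $B$ over $(a_{i-1},a_i)$, and let $S_i=\sum_{B'\in L_i}\delta(B')$. For an interval $I$, write $\mu I$ for the $\mu$-mass of $\{f_B>0,\ \ell\in I\}$, and similarly for $\nu$. Dropping positive parts gives
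$$S_i\ge\mu[a_i,\infty)-\nu(a_{i-1},\infty)=\delta(B)+\mu[a_i,a_4)+\nu(a_0,a_{i-1}].$$
In particular, $S_2\ge\delta(B)$ and $S_1+S_4\ge(\mu+\nu)(a_1,a_3)$.

For $B'\in L_3$, we have $|(\mu-\nu)\{f_{B'}>0\}|\le\delta(B')+(\mu+\nu)(B')$. Splitting each $T_w$ at level $a_2$ shows that, for $t\in(a_1,a_2)$,
$$\sum_{w\in B,\ \ell(w)=t}|\mu(T_w)-\nu(T_w)|\le S_3+(\mu+\nu)(a_1,a_3)\le S_1+S_3+S_4.$$
Hence $\sum_{B'\in L_2}\Phi(B')\le q(S_1+S_3+S_4)$, and so
$$\delta(B)\le S_2\le\sum_{B'\in L_2\text{ efficient}}\delta(B')+\varepsilon(S_1+S_3+S_4).$$
Multiply by $(4q)^p$ and sum over $B$. Each slab lies in exactly one slab of four times its thickness. Including the thin slabs, we obtain $\Sigma\le2\cdot4^p\Sigma_*+\Sigma/2$. Thus $\Sigma\le4^{p+1}\Sigma_*$.

*Step 3: Selecting disjoint slabs.* Any two slabs are nested or disjoint, so the maximal efficient slabs are disjoint. For such a slab $B$, (12) and $p\ge2$ give
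$$\sum_{B'\subseteq B}h_{B'}^p\delta(B')\le\Phi(B)\sum_{j\ge0}(2^{-j}h_B)^{p-1}\le\frac2\varepsilon h_B^p\delta(B)\le4^{p+1}W_p^p(f_{B\#}\mu,f_{B\#}\nu).$$
Therefore $\Sigma_*\le4^{p+1}\mathcal M^p$. The three steps and Theorem 1 prove the lemma. ∎

Write $d_T(x,y)$ for the distance between the tiles of $x$ and $y$.

**Lemma 4:** Let $\rho=d_{\mathbb H}(x,y)$.

1. Tiles have diameter at most 3, and cells of $\mathcal Q_j$ have diameter at most $3\cdot2^{-j}$. Moreover, $\rho\le d_T(x,y)\log2+3$.
2. We have $\|(d_T(x,y)\log2-\rho)_+\|_p\le C(p+\log d)$.
3. If $\rho\le1/d$, then $\mathbb E\,d_T(x,y)^p\le(Cp)^pd\rho$, and $\mathcal Q_j$ separates $x,y$ with probability at most $C2^jd\rho$.

*Proof:* A tile is convex, has Euclidean diameter at most $\sqrt5\,t_k/2$, and lies above height $t_k/2$. This gives the diameter bounds. Doubling the height of a point moves it a distance $\log2$, into the parent tile. Moving $x,y$ to their common ancestor in this way proves part 1.

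Assume $x_d\ge y_d$, and put $v=\log(x_d/y_d)\le\rho$. Let $k_x\le k_y$ be the tile levels. Given $u$, each grid is uniformly shifted. For $i\in\mathbb Z$, the probability that level $k_x+i$ separates $x',y'$ is therefore at most
$$\frac{2^i\sqrt d\,\|x'-y'\|_{\ell^1}}{t_{k_x}}\le2^{i+1}d\,e^{-v/2}\sinh(\rho/2),\tag{13}$$
where we used (2).

Let $J\ge0$ be least such that $x',y'$ share a cube of level $k_x-J$. Then
$$d_T(x,y)=k_y-k_x+2J,\qquad k_y-k_x\le\frac v{\log2}+1,\qquad\mathbb P(J>j)\le2^{-j}d\,e^{(\rho-v)/2}.\tag{14}$$
With $j_0=\log_2(de^{(\rho-v)/2})$, we get $\mathbb P(J>j_0+1+s)\le2^{-s}$ for $s\ge0$, and
$$d_T(x,y)\log2\le\rho+2\log d+C+C(J-j_0-1)_+.$$
This proves part 2.

Let $\rho\le1/d$. Then $k_y-k_x\in\{0,1\}$ has mean $v/\log2$, and (13) gives $\mathbb P(J>j)\le2^{1-j}d\rho$. The bound $\mathbb EJ^p\le\sum_{j\ge0}(j+1)^p\mathbb P(J>j)$ gives the moment estimate.

The partition $\mathcal Q_j$ has $2^j$ horizontal cuts per unit of $\log_2x_d$, in a uniformly shifted periodic pattern. One of them separates the two heights with probability at most $2^jv/\log2$. Adding (13) with $i=j$ proves part 3. ∎

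*Lower bound in Theorem 4.* Take an optimal plan $\bar\pi$ between the tile masses. Realize its off-diagonal entries by products of the normalized restrictions of $\mu,\nu$ to the tiles. By Lemma 4, this costs at most $4^pW_{p,T}^p$. The mass moved is $m_0\le W_{p,T}^p$.

The remaining measures $\mu'\le\mu$ and $\nu'\le\nu$ have equal mass in every tile, and each has lost mass $m_0$. Applying (1) in each tile bounds their transport cost by
$$6^p\sum_{j\ge1}2^{-jp}\Big(\sum_{A\in\mathcal Q_j}|\mu(A)-\nu(A)|+2m_0\Big)\le6^p(\mathcal E^p+m_0).$$
Lemma 3 now gives $W_p\le C\,\mathcal{MW}_p$. Both $\mathcal M$ and $\mathcal E$ are finite pseudometrics, so $\mathcal{MW}_p$ is a metric.

*Upper bound in Theorem 4.* Fix an optimal hyperbolic coupling $\pi$. By Lemma 3,
$$\mathcal{MW}_p^p\le\int\Big(d_T(x,y)^p+2\sum_{j\ge1}2^{-jp}\mathbf 1\{\mathcal Q_j\text{ separates }x,y\}\Big)\mathrm d\pi.$$
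Use part 2 of Lemma 4 when $\rho>1/d$, and part 3 otherwise. The expected integrand is at most
$$C^p\big(\rho^p+(p+\log d)^p\min\{1,d\rho\}\big).$$
Jensen's inequality gives the general bound. If $\rho\in\{0\}\cup[1,\infty)$, then $\min\{1,d\rho\}\le\rho^p$, which gives the last assertion. ∎

### F. Proof of Theorem 5

*Part 1.* Radix sorting of the Morton codes builds the spanned subtree and the occupied cells of $\mathcal Q_1,\dots,\mathcal Q_k$ in $O(ndk)$ operations. This determines $\mathcal E$, whose terms for $j\ge k$ form a geometric series.

Let $V(B)$ be the best value of a disjoint family of slabs inside $B$. As in best-basis selection [20],
$$V(B)=\max\Big\{W_p^p(f_{B\#}\bar\mu,f_{B\#}\bar\nu),\ \sum_{B'\subset B,\ h_{B'}=h_B/2}V(B')\Big\}.$$
Only slabs that meet the spanned subtree matter, and that subtree has $O(nk)$ edges. For a fixed thickness, each atom lies inside at most one slab. The masses projected to $0$ and to $h$ are obtained from subtree sums. With the atoms sorted by level, all 1-D problems of one thickness take $O(nk)$ operations in total.

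For $h\ge k$, the interior of the subtree's level range contains at most one multiple of $h$. As $h$ doubles, this cut either stays or disappears. Hence only $O(\log k)$ distinct families of projections occur, up to additive constants. This gives the running time.

The bound on $k$ follows from part 1 of Lemma 4 and a union bound in (14), with $x$ the highest atom.

*Part 2.* Suppose $\operatorname{supp}\mu$ meets $N$ tiles, of diameter $K$ in $T$. For any partition with $N'$ occupied cells, the Cauchy–Schwarz inequality gives $\mathbb E\sum_A|\mu_n(A)-\mu(A)|\le\sqrt{N'/n}$. By Lemma 3,
$$\mathbb E\,\mathcal{MW}_p^p(\mu_n,\mu)\le K^p\sqrt{N/n}+\sum_{j\ge1}2^{-jp}\min\big\{2,\sqrt{N2^{jd}/n}\big\}.$$
Split the sum at $2^j=n^{1/d}$. For $d\ne2p$, the result is $O(n^{-1/2}+n^{-p/d})$. Jensen's inequality finishes the proof. ∎

### G. Proof of Proposition 2

For each vertex $v$ of the spanned subtree, create a red node $(v,a)$ if some atom of $\mu$ lies $a$ levels below $v$. Create blue nodes $(v,b)$ for $\nu$ in the same way. Add arcs of cost zero from each atom of $\mu$ to its red nodes, and to each atom of $\nu$ from its blue nodes. Join each red $(v,a)$ to each blue $(v,b)$ by an arc of cost $(a+b)^p$.

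The cheapest path from $x$ to $y$ costs $d_T(x,y)^p$. With unit supplies and demands, the minimum cost of a flow is therefore $nW_{p,T}^p$. There are $O(nk^2)$ arcs. Chen et al. [21] solve minimum-cost flow with $E$ arcs and polynomially bounded integer data in time $E^{1+o(1)}$, with high probability. This gives the running time.

Part 1 of Lemma 4 gives $\widehat W\ge W_p-3$. Part 2 and Minkowski's inequality, applied to an optimal hyperbolic coupling, give $\|\widehat W\|_p\le W_p+C(p+\log d)$. Together these bound $\mathbb E|\widehat W-W_p|$. ∎
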